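# The Price of Sending Only the Freshest Update with Correlated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Tripathi and Modiano, every update describes its own source and an independent random set of other sources. A scheduler picks a source without seeing this content, and the source sends its freshest update. We determine how far the optimal weighted average Age of Information (AoI) can fall if older updates may be sent instead, still one per slot and without merging them.

For $N$ sources, the largest possible gain is a factor of $(1+o(1))\ln N/\ln\ln N$. It is attained by round-robin scheduling with one stored update per source. It cannot be exceeded even with unlimited storage and a scheduler that sees every update.

We then consider equal weights on random geometric graphs with radius $r\to0$, mean degree $D=\Omega(\ln N)$ and correlation probability $p\to0$. If $pD\to\infty$, the optimal AoI in the original model is asymptotic to $1/(\pi pr^2)$. Thus the known bound $2/(pr^2)$ can be improved by exactly $2\pi$. Storage gives no asymptotic gain if $pD/\ln N\to\infty$. If $N^{-o(1)}\le pD=o(\ln N)$, it lowers the optimum to $(1+o(1))\frac{N}{2\ln N}\ln\frac{\ln N}{pD}$.

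## 1 Introduction

A base station that monitors many sensors over one wireless channel can hear from each of them only occasionally. Age of Information (AoI) [1] measures the resulting staleness: it is the time since the newest available information about a sensor was generated. A standard rule for keeping AoI low is to discard an update as soon as a fresher one exists.

Tripathi and Modiano [2] studied AoI when sources are correlated. In their model, an update from source $i$ also describes source $j$ with probability $p_{ij}$. They give randomized and max-weight policies that are within a factor of two of optimal. On a random geometric graph with radius $r$ and correlation probability $p$, they bound the optimal AoI by $2/(pr^2)$.

These results assume that a source always sends its freshest update. The authors point out that this may discard an older update that describes more neighbors [2, Sec. 2.1], but they do not quantify the loss.

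The loss can exceed the factor of two. Take $10^4$ equally weighted sources in groups of four, with $p=0.2$ inside each group. A fresh update describes $1.6$ sources on average, so every policy of the kind studied in [2] has AoI at least $10^4/3.2=3125$. Now let one member of each group keep its latest update that describes the whole group, and serve the $2500$ groups in turn. The stored update is on average at most $5^3-1=124$ slots old, so the AoI is at most $1250.5+124<1375$.

In this work we find the limits of this effect. In Sec. 2, we define policies that may inspect $M$ updates per slot and transmit any update they have inspected. In Sec. 3, we show that the largest gain of such policies, over all weights and all correlation matrices with unit diagonal, is $(1+o(1))\ln M/\ln\ln M$ as $M\to\infty$, uniformly in $N\ge M$. In Sec. 4, we prove lower bounds for random geometric graphs, both in the original model and with storage. They give the exact constants stated in the abstract. At the connectivity scale $D=\Theta(\ln N)$, storage replaces the factor $1/p$ in the AoI by a factor of order $\ln(1/p)$, provided $p\to0$ and $pD\to\infty$.

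Earlier work mostly supports sending the freshest update. Last-generated-first-served disciplines are age-optimal or nearly so in many queues [3]. With random arrivals, a one-packet buffer helps by retaining the latest packet [5]. Shisher and Sun [6] introduced selection from a buffer of recent updates. In their model this helps only when the age penalty is not monotone. İnan, Inovan and Telatar [7] trade age against the importance of packets. Our penalty is plain linear AoI.

For correlated sources, Kalør and Popovski [8] study sensors with common observations, while [10, 11] consider estimation and inference errors. The closest work besides [2] is by Erbayat et al. [9], who find that a new update should not always preempt an older one. Their preemption probabilities depend on the sensor rather than on the realized content. To our knowledge, neither the worst-case gain nor the sharp scaling laws proved here were known.

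Several of our tools are borrowed. Choosing the best of many random opportunities is multiuser diversity [12], which was applied to AoI in [13]. The expression $\ln N/\ln\ln N$ is familiar from balls-into-bins problems [14]. Our entropy bound is a selection-bias inequality in the spirit of [15], combined with the AoI lower-bound method of [2, 4]. Lemma 3 is a simple form of the nearly optimal periodic schedules of [16].

## 2 System Model

There are $N$ sources and a correlation matrix $\mathbf P=(p_{ij})$. As in the default model of [2], we assume throughout that $p_{ii}=1$. In each slot $s\ge1$, each source $i$ generates an update $(i,s)$. This update *contains* source $j$ if $X_{ij}(s)=1$, where the variables $X_{ij}(s)\sim\mathrm{Bern}(p_{ij})$ are independent.

The channel is reliable and carries at most one update per slot. Updates cannot be split or merged.

### 2.1 Age of Information

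Initially $A_j(1)=1$. If the update transmitted in slot $t$ was generated in slot $s\le t$ and contains $j$, then
$$A_j(t+1)=\min\{A_j(t)+1,\ t-s+1\}.$$
Otherwise $A_j(t+1)=A_j(t)+1$. For positive weights $w_j$, the cost of a policy is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{j=1}^N w_j\,\mathbb E[A_j(t)].$$
*Equal weights* means $w_j=1/N$.

### 2.2 Goal

We compare two classes of policies. Both know $\mathbf P$ and may be randomized.

A **fresh policy** chooses a source based on earlier transmissions, and that source sends its current update. These are the policies of [2]. We write $J_{\mathrm{fr}}$ for the infimum of their costs.

An **$M$-selective policy** may *inspect* up to $M$ updates in each slot, which reveals their contents. It chooses them adaptively among all updates generated so far, at any sources. It may then transmit any update that it has ever inspected. We write $J_M$ for the infimum of the costs of these policies.

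An $N$-selective policy can inspect every update as it appears. Hence $J_N$ is the optimum with unlimited storage and full causal knowledge, and $J_N\le J_M\le J_{\mathrm{fr}}$ for $1\le M\le N$. Our first goal is to find
$$\Gamma(M,N)=\sup_{\mathbf P,\,w}\ \frac{J_{\mathrm{fr}}}{J_M}.$$

## 3 Scheduling Policies

We first bound what selective policies can deliver. We then construct a network where storage gives a large gain, and show that no network gives an asymptotically larger one.

### 3.1 A Lower Bound for Selective Policies

Under a fresh policy, the scheduling frequencies determine the delivery rates. Selection can bias these rates. The next theorem limits the bias in terms of the relative entropy
$$d(q,\rho)=\sup_{\theta\in\mathbb R}\{\theta q-(e^\theta-1)\rho\}=q\ln\frac q\rho-q+\rho\ \ge 0. \tag{1}$$

**Theorem 1.** *For every $M$-selective policy with finite cost $J$, there are $f_j,q_j\ge0$ with $\sum_jf_j\le1$ and $0<f_j+q_j\le1$ such that*
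$$J\ge\sum_j\frac{w_j}{2}\Big(\frac1{f_j+q_j}+1\Big) \tag{2}$$
*and*
$$\sum_j d(q_j,\rho_j)\le\ln(eM),\qquad\text{where }\rho_j=\sum_{i\ne j}f_ip_{ij}. \tag{3}$$
*For a fresh policy, $q_j=\rho_j$ for all $j$.*

*Proof.* See Appendix A. ∎

Here $f_j$ is the rate at which source $j$ transmits, and $q_j$ is the rate at which other sources report on $j$. We will often use the following consequence.

**Lemma 1.** *Assume equal weights and $\sum_{j\ne i}p_{ij}\le s$ for all $i$. Then, for every $\theta>0$,*
$$J_{\mathrm{fr}}\ge\frac{N}{2(1+s)},\qquad J_M\ge\frac N2\Big(1+\frac{\ln(eM)+e^\theta s}{\theta}\Big)^{-1}.$$

*Proof.* By (2) and the Cauchy–Schwarz inequality, $J\ge N/(2+2\sum_jq_j)$. Also $\sum_j\rho_j\le s$, which gives the first bound. By (1) and (3), $\theta\sum_jq_j\le\ln(eM)+e^\theta s$, which gives the second. ∎

### 3.2 Storing One Update

Our policies work in rounds, and we analyze them with the following lemma.

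**Lemma 2.** *Let $I_0,I_1,\dots$ be intervals of $W$ slots, each starting $R$ slots after the previous one. Let $E_0,E_1,\dots$ be independent events of probability at least $1-\delta>0$. Suppose that on $E_n$, some update containing $j$ is both generated and transmitted during $I_n$. Then the average AoI of $j$ is at most*
$$\frac R2+W+\frac{R\delta}{1-\delta}.$$

*Proof.* Let $I_n$ be the last interval that ends before slot $t$, and let $e_n$ be its last slot. As $t$ grows, $t-e_n$ cycles through $1,\dots,R$.

Let $G$ be the number of consecutive failures among $E_n,E_{n-1},\dots,E_0$, starting from $E_n$. Then $\mathbb E[G]\le\delta/(1-\delta)$. Unless all these events fail, $A_j(t)\le(t-e_n)+W-1+GR$. The case where all fail contributes at most $t\delta^{n+1}$ to $\mathbb E[A_j(t)]$, and this tends to zero. Averaging over $t$ proves the claim. ∎

**Theorem 2.** *As $M\to\infty$, uniformly in $N\ge M$, there is a network of $N$ sources with equal weights and symmetric $\mathbf P$ in which an $M$-selective policy of cost $J$ satisfies*
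$$\frac{J_{\mathrm{fr}}}{J}\ge(1-o(1))\frac{\ln M}{\ln\ln M}.$$
*The policy uses a fixed round-robin order, no feedback, and at most one stored update per source.*

*Proof.* Set
$$k=\Big\lfloor\frac{\ln M}{\ln\ln M}\Big\rfloor-1,\qquad p=\frac1{\ln M},\qquad W=\Big\lfloor\frac M{\ln M}\Big\rfloor,\qquad R=\Big\lceil\frac Nk\Big\rceil.$$
Divide the sources into $R$ groups of size at most $k$. Distinct sources have correlation $p$ within a group and $0$ across groups. Since $kp\to0$, Lemma 1 gives $J_{\mathrm{fr}}\ge(1-o(1))N/2$.

Choose a leader in each group and serve the leaders in turn. During the $W$ slots that end with its turn, a leader inspects its own new updates and keeps the latest one that contains its whole group. It sends that update, or its current update if it found none. We have $W=o(R)$, and at most $W\le M$ leaders inspect in any slot.

An update contains the whole group with probability at least $p^{k-1}\ge(\ln M)^2/M$. Thus a turn fails with probability at most $\delta=\exp(-W(\ln M)^2/M)=o(1)$, independently across rounds. Lemma 2 gives $J\le(1+o(1))N/(2k)$. ∎

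### 3.3 The Largest Possible Gain

The policy above makes very limited use of selection. The next theorem shows that its gain is nevertheless the largest possible, including the leading constant.

**Theorem 3.** *For every $N$, every $\mathbf P$ with unit diagonal and all positive weights,*
$$J_{\mathrm{fr}}\le(1+o(1))\frac{\ln M}{\ln\ln M}\,J_M$$
*as $M\to\infty$, where the $o(1)$ term depends only on $M$. Consequently, uniformly in $N\ge M$,*
$$\Gamma(M,N)=(1+o(1))\frac{\ln M}{\ln\ln M}.$$

*Proof.* See Appendix B. ∎

The proof builds a fresh policy from a selective one. By (3), the sources that benefit strongly from selection have total delivery rate at most about $\ln M/\ln\ln M$. These sources can therefore report on themselves periodically, at rates reduced by that factor. A vanishing fraction of randomized slots suffices for all other sources.

This also gives the exact guarantee of the optimal stationary randomized policy of [2] when storage is allowed. A policy that picks source $i$ with probability $f_i$ gives source $j$ the average AoI
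$$1\Big/\sum_i f_ip_{ij}, \tag{4}$$
and the best such policy costs at most $2J_{\mathrm{fr}}$ [2, Theorems 1 and 3]. In the network of Theorem 2, (4) and the Cauchy–Schwarz inequality show that it costs at least $N/(1+kp)$. Its worst-case ratio to $J_N$ is therefore $(2+o(1))\ln N/\ln\ln N$.

## 4 Scaling

We now ask how far the scaling bounds of [2] can be improved. All weights in this section are equal.

### 4.1 A Lower Bound

Bound (2) treats deliveries as if they were evenly spaced. When $p$ is small, this loses a factor of nearly two. We show that the spacing cannot be evened out, even with feedback, when many sources share their reporters.

**Theorem 4.** *Let $p\in(0,1]$ and suppose $p_{ij}\le p$ for $i\ne j$. Suppose there are $g$ disjoint blocks of $n$ sources each such that, for every $i$, the set $\{j:p_{ij}>0\}$ meets at most $b\le g$ blocks. If $B>1$ and $B^3\le np$, then*
$$J_{\mathrm{fr}}\ge\Big(1-\frac{33}{B-1}\Big)\cdot\frac{gn}{N}\cdot\frac gb\Big(\frac1p-\frac12\Big).$$
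*If also $B^4\ln(eN)\le bnp$, the same bound holds for $J_N$.*

*Proof.* See Appendix C. ∎

For example, take $g$ disjoint cliques of size $n$ with correlation $p$ and $np\to\infty$. The covering bound of [2, Theorem 6] gives $J_{\mathrm{fr}}\le g/p$. Theorem 4 with $b=1$ shows that this is asymptotically exact as $p\to0$.

### 4.2 Random Geometric Graphs

Place the sources independently and uniformly in the unit square. Distinct sources at distance less than $r$ have correlation $p\in(0,1]$, and other pairs have correlation $0$. Both $r$ and $p$ may depend on $N$. Write
$$D=\pi r^2N,\qquad \mu=pD.$$
Thus a typical update contains about $\mu$ neighbors. "With high probability" refers to the positions of the sources, as $N\to\infty$.

**Theorem 5.** *Suppose $r\to0$ and $\mu\to\infty$. With high probability,*
$$(1-o(1))\frac{1-p/2}{\pi pr^2}\le J_{\mathrm{fr}}\le(1+o(1))\frac1{\pi pr^2}.$$
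*If $\mu/\ln N\to\infty$, the same bounds hold for $J_N$.*

*Proof.* See Appendix D. ∎

The upper bound is achieved by scheduling uniformly at random. When also $p\to0$, this policy is asymptotically optimal among fresh policies, and the constant $2$ in [2, Theorem 8] can be replaced by $1/\pi$ and by nothing smaller.

Below $\mu\approx\ln N$, storage changes the order of the AoI.

**Theorem 6.** *Suppose $r\to0$ and $D\ge c\ln N$ for a constant $c>0$. Let $\ell=\ln\frac{\ln N}{\mu}$. With high probability,*
$$J_N=\begin{cases}\Theta(N/\mu),&\mu\ge\ln N,\\[3pt] \Theta\big(N\min\{1,(1+\ell)/\ln N\}\big),&\mu\le\ln N,\end{cases}$$
*with constants that depend only on $c$. If $\ell\to\infty$ and $\ell=o(\ln N)$, then with high probability*
$$J_N=(1+o(1))\frac{N\ell}{2\ln N}.$$

*Proof.* See Appendix E. ∎

The policy for $\mu\le\ln N$ does not require the base station to see any buffer. The base station tells a polled source which neighbors still need a report, and the source chooses among its own recent updates.

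Consider the connectivity scale $D=\Theta(\ln N)$, which is used in the simulations of [2]. There $\ell=\ln(1/p)+O(1)$. If $p\to0$ and $p\ln N\to\infty$, Theorems 5 and 6 give
$$J_{\mathrm{fr}}\sim\frac ND\cdot\frac1p,\qquad J_N\sim\frac{N}{2\ln N}\cdot\ln\frac1p.$$

If instead $p=1/(\ln N\ln\ln N)$, then $\mu\to0$. Lemma 1 and Lemma 4(a) in Appendix E give $J_{\mathrm{fr}}\ge(1-o(1))N/2$, while $J_N\sim N\ln\ln N/(2\ln N)$. Random geometric graphs therefore attain the worst-case gain of Theorem 3.

## 5 Conclusion

We quantified the cost of restricting correlated sources to their freshest updates. When every update contains its own source and updates cannot be merged, this cost is at most a factor of $(1+o(1))\ln N/\ln\ln N$, and one stored update per source can realize that factor. We also obtained sharp scaling laws on random geometric graphs, where the benefit of storage changes character at $pD\approx\ln N$.

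We have not determined the exact constants for fixed $p$ with $\mu\to\infty$, or in the boundary ranges $\mu=\Theta(\ln N)$ and $\ell=\Theta(\ln N)$. We also leave open the design of an efficient selective policy with a constant-factor guarantee on every network.

## A Proof of Theorem 1

Fix a horizon $T$, and let $\mathcal U$ be the set of distinct updates transmitted in slots $1,\dots,T$. Let $F_j$ count the updates in $\mathcal U$ generated by $j$. Let $Q_j$ count those that are generated by other sources and contain $j$. Then $\sum_jF_j\le T$ and $F_j+Q_j\le T$. Choose a sequence of horizons along which $\mathbb E[F_j]/T\to f_j$ and $\mathbb E[Q_j]/T\to q_j$ for all $j$.

**The age bound.** For $t\le T$, the timestamp $t-A_j(t)$ is either $0$ or the generation slot of an update in $\mathcal U$ that contains $j$. It therefore takes at most $F_j+Q_j+1$ values. On slots that share a timestamp, the ages are distinct positive integers. By the Cauchy–Schwarz inequality,
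$$\sum_{t=1}^TA_j(t)\ge\frac{T^2}{2(F_j+Q_j+1)}+\frac T2.$$
Take expectations, apply Jensen's inequality, divide by $T$ and pass to the limit. This gives (2). Since $J$ is finite, $f_j+q_j>0$.

**The entropy bound.** Fix real numbers $\theta_1,\dots,\theta_N$. List the updates inspected by slot $T$ in order of first inspection. If the $n$-th is $(i,s)$, set
$$Z_n=\exp\Big(\sum_{j\ne i}\big[\theta_jX_{ij}(s)-p_{ij}(e^{\theta_j}-1)\big]\Big).$$
Pad the list to length $MT$ with terms $Z_n=1$.

Condition on the policy's randomness and the first $n-1$ inspections. These determine which update is inspected next, and the content of that update still has its original distribution. Since $1+x\le e^x$, the conditional mean of $Z_n$ is at most $1$. Hence $\mathbb E\prod_{n\in I}Z_n\le1$ for every fixed $I\subseteq\{1,\dots,MT\}$.

The positions of the updates of $\mathcal U$ in the list form a set of size at most $T$. There are at most $\sum_{k\le T}\binom{MT}{k}\le(eM)^T$ such sets. Bounding the product over the actual set by the sum over all of them gives
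$$\mathbb E\exp\Big(\sum_j\Big[\theta_jQ_j-(e^{\theta_j}-1)\sum_{i\ne j}F_ip_{ij}\Big]\Big)\le(eM)^T.$$
By Jensen's inequality, in the limit,
$$\sum_j\big[\theta_jq_j-(e^{\theta_j}-1)\rho_j\big]\le\ln(eM).$$
Taking the supremum over the $\theta_j$ proves (3).

A fresh policy chooses each update before seeing its content. Thus $\mathbb E[Q_j]=\sum_{i\ne j}p_{ij}\mathbb E[F_i]$, and so $q_j=\rho_j$. ∎

## B Proof of Theorem 3

We first show that small rates can be scheduled periodically with little loss.

**Lemma 3.** *Let $m\ge3$ be an integer. Suppose finitely many numbers $\tau_j\ge m^3$ satisfy $\sum_j1/\tau_j\le1-2/m$. Then there are disjoint infinite arithmetic progressions of slots, with periods $\tau'_j\le(1+1/m)\tau_j$, that contain no multiple of $m$.*

*Proof.* Round $\tau_j$ up to the nearest number $\tau'_j$ of the form $m^2a2^s$, with $a\in\{m,\dots,2m-1\}$ and integer $s\ge0$. The smallest such number is $m^3$, and consecutive ones differ by a factor of at most $1+1/m$.

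Let $\sigma_a$ be the sum of $1/\tau'_j$ over the indices with a given $a$. Reserve $\lceil m^2\sigma_a\rceil$ residue classes modulo $m^2$ for these indices. In total this uses at most $m^2(1-2/m)+m=m^2-m$ classes, so we can avoid the $m$ classes that consist of multiples of $m$.

For each $a$, split the reserved classes into progressions of period $m^2a$. For $s=0,1,\dots$, give one free progression to each index of period $m^2a2^s$, and then split every free progression into two of twice the period. The density of the free progressions is always at least the sum of $1/\tau'_j$ over the unassigned indices. Hence a free progression exists whenever one is needed. ∎

Let $M$ be large, and set
$$m=\lceil\ln\ln M\rceil,\qquad L=\frac{\ln M}{(\ln\ln M)^3},\qquad K=\frac1{1-2/m}\Big(1+\frac{\ln(eM)}{\ln L-1}\Big).$$
Then $K=(1+o(1))\ln M/\ln\ln M$. For large $M$ we also have $L>e$ and $K\ge\max\{m^3,2mL\}$.

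Take an $M$-selective policy with finite cost $J$, and let $f,q,\rho$ be as in Theorem 1. Write $x_j=f_j+q_j\in(0,1]$ and
$$U=\{j:q_j>L\rho_j\}.$$
For $j\in U$ we have $d(q_j,\rho_j)\ge q_j(\ln L-1)$. All terms of (3) are nonnegative, so
$$\sum_{j\in U}x_j\le1+\frac{\ln(eM)}{\ln L-1}=\Big(1-\frac2m\Big)K.$$
Thus Lemma 3 applies to $\tau_j=K/x_j$ for $j\in U$.

Define a fresh policy as follows. Each $j\in U$ transmits in the slots of its progression. In each slot that is a multiple of $m$, we independently choose source $i$ with probability $f_i$. All remaining choices are arbitrary.

**Case 1: $j\in U$.** Since $p_{jj}=1$, the average AoI of $j$ is at most
$$\frac{\tau'_j+1}2\le\Big(1+\frac1m\Big)K\cdot\frac12\Big(\frac1{x_j}+1\Big).$$

**Case 2: $j\notin U$.** Each multiple of $m$ independently refreshes $j$ with probability at least $f_j+\rho_j\ge x_j/L$. Looking back from any slot, the expected number of multiples of $m$ needed to reach a refresh, or slot $0$, is at most $L/x_j$. Hence
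$$\mathbb E[A_j(t)]\le\frac{mL}{x_j}\le\frac K{2x_j}.$$

Summing with the weights and using (2) gives $J_{\mathrm{fr}}\le(1+1/m)KJ$. Taking the infimum over policies proves the inequality. Together with Theorem 2, it gives the value of $\Gamma(M,N)$. ∎

## C Proof of Theorem 4

Set
$$\lambda=\frac gb\cdot\frac{2-p}p\ge1,\qquad H=\lceil B\lambda\rceil\le2B\lambda,\qquad \phi(y)=\tfrac12(\lambda-y)_+^2.$$
The function $\phi$ is convex and nonincreasing. It is $\lambda$-Lipschitz on $[0,\infty)$, and its derivative is $1$-Lipschitz.

Fix $T$ and a set $I$ of at most $T$ updates generated by slot $T$. We define capped ages $a_j$, initially $1$, as if each update in $I$ were delivered in the slot of its generation. Slot $t$ consists of two kinds of steps.

1. For each update in $I$ generated in slot $t$, in a fixed order, a *refresh step* sets $a_j=0$ for all $j$ that the update contains.
2. An *aging step* then replaces every $a_j$ by $\min\{a_j+1,H\}$.

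Let $y_S$ be the mean of $a_j$ over block $S$, let $y_S(t)$ be its value at the start of slot $t$, and put $\Phi=\sum_S\phi(y_S)$. If $I$ is the set $\mathcal U$ of updates that a policy transmits by slot $T$, then the capped ages at the start of each slot $t\le T+1$ are at most the true ages.

**Aging steps.** Suppose an aging step raises a block mean from $y-\eta$ to $y$. A fraction $1-\eta$ of the block was already at the cap, so $(1-\eta)H\le y$. If $y<\lambda$, this gives $\eta\ge1-1/B$. By convexity, for any $y$,
$$\phi(y-\eta)-\phi(y)\ge(1-1/B)(\lambda-y)_+.$$
Let $\Delta_I$ be the total increase of $\Phi$ over all refresh steps. Since $0\le\Phi\le g\lambda^2/2$, summing over slots gives
$$\Big(1-\frac1B\Big)\sum_{t=2}^{T+1}\sum_S(\lambda-y_S(t))\le\Delta_I+\frac{g\lambda^2}2. \tag{5}$$

**Refresh steps.** Consider an update whose content is independent of the current state. It can affect at most $b$ blocks. In one such block, with mean $y$, it lowers the mean by $Z=\frac1n\sum_{j\in S}X_{ij}a_j$. Allowing for the term $j=i$, we have
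$$\mathbb E[Z]\le py+H/n,\qquad \operatorname{Var}(Z)\le pH^2/n.$$
Since $y-\mathbb E[Z]\ge0$, the properties of $\phi$ give
$$\mathbb E[\phi(y-Z)]\le\phi(y-\mathbb E[Z])+\tfrac12\operatorname{Var}(Z)\le\phi((1-p)y)+\frac{\lambda H}n+\frac{pH^2}{2n}.$$
The last two terms sum to at most $4B^2\lambda^2/n\le4\lambda^2p/B$.

For $y\le\lambda$,
$$\phi((1-p)y)-\phi(y)=\lambda py-\tfrac12p(2-p)y^2\le\frac{\lambda^2p}{2(2-p)}.$$
For $y\ge\lambda$ the left side is nonincreasing in $y$, so the same upper bound holds. Note that
$$\frac{b\lambda^2p}4\le\frac{b\lambda^2p}{2(2-p)}=\frac{g\lambda}2. \tag{6}$$
Thus the conditional mean increase of $\Phi$ in a refresh step is at most
$$\gamma=\Big(1+\frac{16}B\Big)\frac{g\lambda}2.$$

**Fresh policies.** Each slot has one refresh step, whose update is chosen before its content is seen. Hence $\mathbb E[\Delta_{\mathcal U}]\le T\gamma$.

**Selective policies.** Assume $B^4\ln(eN)\le bnp$, and first let $I$ be fixed. Given the earlier steps, the increase $\xi$ of $\Phi$ in a refresh step is a function of at most $bn$ independent Bernoulli variables of mean at most $p$. (The variable $X_{ii}$ is constant.) Changing one of them changes $\xi$ by at most $\beta=\lambda H/n$.

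Reveal these variables one at a time. The resulting martingale differences are bounded by $\beta$ and have conditional variance at most $p\beta^2$. Put $\theta=B^{-2}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\big[e^{\theta\xi/\beta}\mid\text{earlier steps}\big]\le\exp\big(\theta\gamma/\beta+bnp\,\theta^2\big).$$
Multiply over the at most $T$ refresh steps, sum over the at most $(eN)^T$ choices of $I$, and apply Jensen's inequality. For any rule that chooses $\mathcal U$, this gives
$$\frac{\mathbb E[\Delta_{\mathcal U}]}T\le\gamma+\beta\Big(bnp\,\theta+\frac{\ln(eN)}\theta\Big)\le\gamma+\frac{2\beta\,bnp}{B^2}\le\gamma+\frac{4b\lambda^2p}B.$$

**Conclusion.** By (6), in both cases $\mathbb E[\Delta_{\mathcal U}]\le T(1+32/B)g\lambda/2$. Substitute this into (5) and let $T\to\infty$. The average AoI of the $gn$ block members is at least
$$\lambda-\frac\lambda2\cdot\frac{B+32}{B-1}=\frac\lambda2\Big(1-\frac{33}{B-1}\Big).$$
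These sources have total weight $gn/N$, which proves the theorem. ∎

## D Proof of Theorem 5

**Upper bound.** Let $d_j$ be the degree of source $j$. By (4), uniform random scheduling has cost
$$\sum_j\frac1{1+pd_j}\le\frac N\mu\cdot\frac1N\sum_jY_j,\qquad Y_j=\frac D{1+d_j}.$$
Given the position of $j$, we have $d_j\sim\mathrm{Bin}(N-1,\alpha)$, where $\alpha$ is the area of the part of its disk that lies in the square. Hence $\mathbb E[1/(1+d_j)\mid\alpha]\le1/(N\alpha)$.

For small $r$ we always have $\alpha\ge\pi r^2/4$, and $\alpha=\pi r^2$ with probability at least $1-4r$. It follows that $\mathbb E[Y_j]\le1+12r$. Also $Y_j\to1$ in probability, because $D\to\infty$. Therefore
$$\mathbb E|Y_j-1|=\mathbb E[Y_j-1]+2\,\mathbb E[(1-Y_j)_+]\to0.$$
The $Y_j$ are identically distributed, so their average tends to $1$ in probability. This gives $J_N\le J_{\mathrm{fr}}\le(1+o(1))N/\mu$, and $N/\mu=1/(\pi pr^2)$.

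**Lower bound.** Fix a small $\varepsilon>0$. Tile the square with $h^2$ equal square cells, where $h=\lceil1/(\varepsilon r)\rceil$, and let $n=\lfloor(1-\varepsilon)N/h^2\rfloor$. Since $N/h^2\to\infty$, Chebyshev's inequality shows that each cell has at least $n$ sources with probability $1-o(1)$. By Markov's inequality, with high probability the number $g$ of such cells is at least $(1-\varepsilon)h^2$. Choose a block of $n$ sources in each of them.

Every cell that meets a disk of radius $r$ lies in the concentric disk of radius $r+\sqrt2/h$. We may therefore take $b=\pi r^2(1+\sqrt2\varepsilon)^2h^2$, and $b\le g$ for large $N$.

For fixed $\varepsilon$, both $np$ and $bnp$ are $\Theta(\mu)$. Thus Theorem 4 applies to $J_{\mathrm{fr}}$ with some $B\to\infty$. It also applies to $J_N$ with some $B\to\infty$ if $\mu/\ln N\to\infty$. The resulting bound is
$$(1-O(\varepsilon)-o(1))\,\frac{1/p-1/2}{\pi r^2}.$$
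Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## E Proof of Theorem 6

We use two properties of the graph.

**Lemma 4.** *Suppose $r\to0$ and $D\ge c\ln N$, and let $C=\max\{6,3/c\}$. With high probability:*

*(a) every degree is at most $CD$;*

*(b) there are disjoint cliques, each of size at least $D/10$, that cover all but at most $N/D$ sources.*

*Proof.* Given the position of a source, its degree is binomial with mean at most $D$. By the Chernoff bound, it exceeds $CD$ with probability at most $2^{-CD}\le N^{-2}$. A union bound proves (a).

For (b), tile the square with $(\lfloor\sqrt2/r\rfloor+1)^2$ equal square cells. The sources in each cell form a clique. The number of other sources in a given source's cell is binomial with mean $(1+o(1))D/(2\pi)$, so it is below $D/10$ with probability $e^{-\Omega(D)}$. By Markov's inequality, the probability that more than $N/D$ sources lie in cells of size below $D/10$ is at most $De^{-\Omega(D)}\to0$. ∎

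Assume from now on that (a) and (b) hold.

**Lower bounds.** Apply Lemma 1 with $M=N$ and $s=C\mu$.

- If $\mu\ge\ln N$, take $\theta=1$. This gives $J_N=\Omega(N/\mu)$.
- If $\mu\le\ln N$, take $\theta=1+\ell$. Then $e^\theta s=eC\ln N$, so $J_N=\Omega(N\min\{1,(1+\ell)/\ln N\})$.
- If $\ell\to\infty$ and $\ell=o(\ln N)$, take $\theta=\ell-\ln\ell$. Then $e^\theta s=C\ln N/\ell=o(\ln N)$, so $J_N\ge(1-o(1))N\ell/(2\ln N)$.

For $\mu\ge\ln N$, Theorem 5 supplies the matching upper bound. It remains to construct a policy for $\mu\le\ln N$, that is, for $\ell\ge0$.

**The policy.** Set
$$\Lambda=\ln N-4\ln\ln N,\qquad W=\lceil N/(\ln N)^2\rceil.$$
After $W$ initial slots, we repeat a fixed round. Each source outside the cliques gets one slot, in which it sends its current update. Each clique of size $n$ gets a batch of $\lfloor1+n(\ell+5)/\Lambda\rfloor$ consecutive slots. There are at most $10N/D$ cliques, so the round length $R$ satisfies
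$$\Big(N-\frac ND\Big)\frac{\ell+5}\Lambda\le R\le\frac{N(\ell+5)}\Lambda+\frac{11N}D. \tag{7}$$
Since $n\le CD+1=o(N)$, every batch has length $o(R)$. Also $W=o(R)$.

During a batch, let $V$ be the set of clique members not yet reported in that batch, and let $u=|V|$. While $u\ge1$, poll the first source $i\in V$, and put
$$\kappa(u)=\frac{\Lambda}{\ell+4+\ln(n/u)},\qquad k=\min\{u-1,\lfloor\kappa(u)\rfloor\}.$$
Source $i$ inspects its $W$ most recent updates and sends one that contains at least $k$ members of $V\setminus\{i\}$. If there is none, the poll *fails* and $i$ sends its current update. Once $V$ is empty, the rest of the batch is idle.

Every poll removes $i$ from $V$, so no source is polled twice in a round. Polls of one source in different rounds are at least $R-o(R)\ge W$ slots apart. Hence each poll inspects $W\le N$ updates that have never been inspected before.

**Polls rarely fail.** A poll with $k=0$ always succeeds. If $k\ge1$, divide $V\setminus\{i\}$ into $k$ parts, each of size at least $\lfloor(u-1)/k\rfloor\ge u/(2k)$. Since $k\le\ln N$ and $n\ge D/10$,
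$$\frac{pu}{2k}\ge z:=\frac un\cdot\frac{e^{-\ell}}{20},\qquad z\le1.$$
An update of $i$ therefore contains a member of a given part with probability at least
$$1-e^{-z}\ge z/2\ge\exp\big(-\ell-4-\ln(n/u)\big).$$
These events are independent across parts, and $k\le\kappa(u)$. So each update is suitable with probability at least $e^{-\Lambda}$, and the poll fails with conditional probability at most $\exp(-We^{-\Lambda})\le e^{-(\ln N)^2}$.

A batch thus contains a failed poll with probability at most $\delta=Ne^{-(\ln N)^2}=o(1)$. Batches of the same clique in different rounds depend on disjoint sets of updates, so their outcomes are independent.

**A batch without failures reports the whole clique.** A successful poll either empties $V$ or reduces its size from $u$ to some $u'$ with $u-u'\ge1+\lfloor\kappa(u)\rfloor\ge\kappa(u)$. Since $\kappa$ is increasing, the second case gives $\sum_{v=u'+1}^{u}1/\kappa(v)\ge1$. The number of polls that do not empty $V$ is therefore at most
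$$\sum_{v=1}^n\frac1{\kappa(v)}=\frac{n(\ell+4)+\ln(n^n/n!)}{\Lambda}\le\frac{n(\ell+5)}\Lambda.$$
Hence $V$ becomes empty within the batch.

**The cost.** Apply Lemma 2 to each clique member, using the interval formed by its batch and the preceding $W-1$ slots. For each other source, use its own slot. All these intervals have length $o(R)$, so (7) gives
$$J_N\le(1+o(1))\frac R2\le(1+o(1))\frac{N(\ell+5+11/c)}{2\ln N}.$$
Ordinary round-robin also gives $J_N\le(N+1)/2$. Together these bounds match the lower bound up to constants for all $\mu\le\ln N$. They match it up to a factor $1+o(1)$ when $\ell\to\infty$ and $\ell=o(\ln N)$. ∎
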